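# Borda Centroids for Kemeny Aggregation: The Exact Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorting options by average rank is Borda's rule, and it gives the optimal centroid of a set of ranking vectors under squared Euclidean distance. We ask how far this centroid can be from optimal under Kemeny's objective, the average number of pairwise disagreements. Coppersmith, Fleischer, and Rudra proved a factor of 5 in 2006. That factor is tight for general tournaments, but the ratio for rankings remained undetermined. We show that it equals
$$\rho=\frac{4-z^2}{2-z^2}=4.5665\ldots,\qquad\text{where } z>0 \text{ solves } z\tanh z=1.$$
The lower bound holds under every tie-breaking rule. The upper bound holds for all numbers of voters and options, and it extends to weighted tournaments with probability and triangle constraints. Its proof turns the optimality condition of the centroid into a dual certificate, which we construct by monotone quantile regression.

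## 1. Introduction

We study the relation between the two classical ways of summarizing a set of rankings. Borda's rule sorts the options by their average ranks. Kemeny's rule selects a ranking with the fewest pairwise disagreements with the voters. The first takes one pass through the data and a sort, while the second is NP-hard to compute.

Our starting point is the work of Fattahi et al. (2025) on clustering ranking vectors. They obtain the best centroid of a cluster by sorting its real-valued mean. They then determine the exact price of this rounding in squared Euclidean distance: it is a factor of two, attained by instances with tied means. We use the same description of the centroid to determine its exact price under Kemeny's objective, which they do not consider. The worst instances again have almost tied means.

### 1.1. Motivating Examples

**Group decisions.** Committees and benchmark studies often publish an ordering by average rank. Our result gives the largest factor by which this ordering can overrule more pairwise preferences than necessary.

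**Cluster representatives.** A platform that clusters its customers may represent each cluster by its sorted mean. Our result applies to each cluster, so these centroids have total pairwise disagreement within a factor $\rho$ of the best representatives for the same clusters.

### 1.2. Summary of Main Results

(i) We prove that the worst-case ratio of Borda's rule for Kemeny's objective is exactly $\rho$ (Theorem 1). In particular, the factor 5 is not tight for rankings.

(ii) We give explicit instances whose ratios approach $\rho$ (Proposition 1).

(iii) We construct a certificate of $\rho$-optimality for every Borda ranking (Propositions 2–4). The proof is analytic, and its only numerical step is the evaluation of a few closed-form constants.

Section 2 reviews earlier work, and Section 3 states the main theorem. Section 4 presents the extremal instances and the inequality that matches them. Section 5 constructs the certificate, and Section 6 concludes. The proofs are in the Appendix.

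**Notation.** Vectors are bold. We write $[m]=\{1,\dots,m\}$ and $t^+=\max(t,0)$, and $\mathbb 1[\cdot]$ is an indicator. For a function $\omega$ and a finite set $B$, let $\omega(B)=\sum_{a\in B}\omega(a)$. *Chebyshev's inequality* refers to $\int_0^1fg\ge\int_0^1f\int_0^1g$ for nondecreasing $f$ and $g$.

## 2. Literature Review

### 2.1. Theory and Algorithms

The rule of Kemeny (1959) is NP-hard to compute (Bartholdi et al. 1989), even for four voters (Dwork et al. 2001) or three (Madarasi 2026, Peters 2026). It admits constant-factor approximations (Ailon et al. 2008) and an approximation scheme (Kenyon-Mathieu and Schudy 2007). Our subject is the guarantee of Borda's rule itself. Its least-squares interpretation goes back to Kendall (1948); see also Cook and Seiford (1982).

Coppersmith et al. (2010) proved that ordering by weighted indegree is a 5-approximation for feedback arc set in weighted tournaments with probability constraints. This includes Borda's rule. Fagin et al. (2016) also established constant-factor guarantees for Borda's rule. The factor 5 is still the guarantee quoted in recent work (Phung and Hamel 2026).

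The tight examples of Coppersmith et al. are unweighted tournaments with cycles, and such weights cannot arise as voter proportions. Schalekamp and van Zuylen (2009) study lower bounds for aggregation heuristics on rankings. For Borda's rule, we know of no earlier lower bound above 2 and no earlier upper bound below 5.

### 2.2. Techniques

Two of our tools have classical sources. Proposition 2 sums an inequality over triples, as in the rank-correlation inequality of Daniels (1950). Lemma 3(a)–(d) is a form of isotonic quantile regression (Ayer et al. 1955, Mösching and Dümbgen 2020, Henzi et al. 2021). We include a proof of the version that we need.

## 3. Mathematical Formulation and Main Theorem

Let $\mathcal X_m$ be the set of ranking vectors, that is, permutations of $[m]$, where entry $a$ is the position of option $a$. An *instance* consists of $\mathbf x_1,\dots,\mathbf x_n\in\mathcal X_m$, and $\bar{\mathbf x}$ denotes their mean.

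**Definition 1 (Kemeny Cost).** Let $K(\mathbf x,\mathbf y)$ be the number of pairs of options that $\mathbf x$ and $\mathbf y$ order differently. Define $\operatorname{cost}(\mathbf y)=\frac1n\sum_iK(\mathbf x_i,\mathbf y)$.

**Definition 2 (Borda Ranking).** A vector $\boldsymbol\beta\in\mathcal X_m$ is a *Borda ranking* if $\beta_a<\beta_b$ implies $\bar x_a\le\bar x_b$. The *Borda order* lists the options by increasing $\beta_a$. Initial and final segments of a set of options always refer to this order.

These are the optimal centroids of Fattahi et al. (2025, Theorem 2). Let $z=1.1996786\ldots$ be the positive solution of $z\tanh z=1$, and set
$$\kappa=\frac2{2-z^2}=3.5665\ldots,\qquad \rho=1+\kappa .$$

**Theorem 1 (Exact Approximation Ratio).** *For every instance and every Borda ranking $\boldsymbol\beta$,*
$$\operatorname{cost}(\boldsymbol\beta)\le\rho\min_{\mathbf y\in\mathcal X_m}\operatorname{cost}(\mathbf y).$$
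*For every $\varepsilon>0$, there is an instance in which every Borda ranking costs more than $\rho-\varepsilon$ times the minimum.*

We relabel the options so that the ranking compared with $\boldsymbol\beta$ is $\mathbf e=[1\ \cdots\ m]$. For $a<b$, let $w_{ab}$ be the proportion of voters who place $b$ before $a$, and put $w_{aa}=0$. Then
$$0\le w_{ab}\le1,\qquad w_{ac}\le w_{ab}+w_{bc}\quad(a\le b\le c),\qquad \bar x_a=a+\sum_{b>a}w_{ab}-\sum_{b<a}w_{ba}.\tag{1}$$

An *inversion* is a pair $a<b$ with $\beta_a>\beta_b$. Let $\iota_{ab}$ be its indicator, let $\operatorname{inv}(B)$ count the inversions inside $B$, and let $N=\operatorname{inv}([m])$. Since $\operatorname{cost}(\mathbf e)=\sum_{a<b}w_{ab}$, and each inversion changes a term $w_{ab}$ to $1-w_{ab}$,
$$\rho\operatorname{cost}(\mathbf e)-\operatorname{cost}(\boldsymbol\beta)=\sum_{a<b}(\kappa+2\iota_{ab})w_{ab}-N.\tag{2}$$

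The fact that $\boldsymbol\beta$ sorts the mean enters through the next lemma. Call $\mathbf c\in\mathbb R^m$ *admissible* if its entries sum to zero and have a nonnegative sum on every initial segment.

**Lemma 1 (Centroid Inequality).** *If $\mathbf c$ is admissible, then $\sum_{a<b}(c_b-c_a)w_{ab}\ge\sum_a a\,c_a$.*

**Remark 1 (Weighted Tournaments).** The upper bound uses only (1). It therefore also holds for ordering by weighted indegree whenever opposite arc weights sum to one and the weights satisfy the triangle inequality. The exact ratio for that class is also $\rho$.

## 4. Extremal Instances: Lower Bound and Matching Inequality

Both bounds are governed by two odd, increasing functions on $[-1,1]$:
$$\eta(s)=\operatorname{arsinh}(s\sinh z),\qquad \psi(s)=\frac\kappa z\tanh\eta(s).$$
For $u,v\in[0,1]$, define
$$g(u,v)=(\psi(u)+\psi(v)-\kappa)^+,\qquad \nu(u)=\int_0^1g(u,v)\,dv,$$
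$$\bar\psi=\int_0^1\psi,\qquad \bar\nu=\int_0^1\nu,\qquad \lambda=\int_0^1u(1-u)\psi'(u)\,du .$$

**Lemma 2 (Properties of the Extremal Functions).**

(a) *$\int_{-1}^1|\eta(t)-\eta(s)|\,dt=2/\eta'(s)$ for all $s$, and $\frac12\int_{-1}^1\eta^2=2-z^2$.*

(b) *$\int_{-1}^1(\eta(t)-\eta(s))\,(\kappa-|\psi(t)-\psi(s)|)\,dt=0$ for all $s$.*

(c) *$\psi(1)<\kappa$ and $2\psi(1)-\kappa=2/z^2<2$.*

(d) *$\lambda=2-\bar\psi$, $\ 1.59<\bar\psi<1.6$, and $\bar\nu<0.29$.*

### 4.1. Tightness of the Ratio

Take $T$ blocks of $k$ options. Label the options $(t,i)\in[T]\times[k]$, and let $\mathbf e$ be the lexicographic order. Fix integers $\ell_1<\dots<\ell_k$.

For each integer $\sigma\in[1-\ell_k,\,T-\ell_1]$, one voter lists the options with $t<\sigma+\ell_i$ first and the other options afterwards. This voter follows $\mathbf e$ within each part. All remaining voters report $\mathbf e$.

With suitable parameters, every pair is ordered as in $\mathbf e$ by almost all voters. The dissenters nevertheless move options far enough to reverse the average ranks inside almost every block.

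**Proposition 1 (Lower Bound).** *Let $k\ge2$ and $\eta_1<\dots<\eta_k$. Put*
$$d_i=\tfrac12\sum_j(\eta_j-\eta_i)|\eta_j-\eta_i|,\qquad \delta=\min_{i<k}(d_i-d_{i+1}).$$
*For every $\varepsilon>0$, some instance of the above form gives every Borda ranking a ratio of at least*
$$1+\frac{k(k-1)\,\delta}{\sum_{i<j}(\eta_j-\eta_i)^2}-\varepsilon.\tag{3}$$
*For $\eta_i=\eta(-1+2i/k)$, expression (3) tends to $\rho-\varepsilon$ as $k\to\infty$.*

For example, the choice $(0,1)$ gives ratios approaching $3$, and $(-1,0,1)$ gives $3.5$.

### 4.2. A Matching Inequality

In these instances an option has two coordinates, its block and its place in the block. The next inequality applies whenever options can be arranged monotonically in two coordinates.

**Proposition 2 (Grid Inequality).** *Let $\theta:(0,H)\times(-1,1)\to[m]$ be nondecreasing in each variable. Then*
$$\iint_{s<t}(\kappa-\psi(t)+\psi(s))\iint_{p<p'}w_{\theta(p,s),\,\theta(p',t)}\,dp\,dp'\,ds\,dt\ \ge\ 0.$$

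## 5. A Certificate for Arbitrary Instances

A general Borda ranking does not consist of reversed blocks. We recover a substitute for the blocks in three steps, each of which uses the following lemma.

**Lemma 3 (Monotone Quantile Fit).** *Let $A_1,\dots,A_k$ be disjoint nonempty finite sets of integers, with union $A$. Write $A_{\le r}$ and $A_{\ge r}$ for the partial unions. For each $\alpha\in(0,1)$, there are thresholds $t_\alpha(1)\le\dots\le t_\alpha(k)$, nondecreasing in $\alpha$, and weights $\omega_\alpha:A\to[0,1]$ with the following properties. A run is a maximal interval of indices with a common threshold.*

(a) *For $a\in A_i$, we have $\omega_\alpha(a)=1$ if $a<t_\alpha(i)$ and $\omega_\alpha(a)=0$ if $a>t_\alpha(i)$. The threshold of a run belongs to one of its sets.*

(b) *$\omega_\alpha(A_{\le r})\le\alpha|A_{\le r}|$, with equality when $r$ ends a run.*

(c) *$\omega_\alpha(a)=\int_0^\alpha\sum_i|A_i|\,\mathbb 1[t_u(i)=a]\,du$, and this integral equals $1$ for $\alpha=1$.*

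(d) *$\min A_{\ge i}\le t_\alpha(i)\le\max A_{\le i}$.*

(e) *If the $A_i$ are single options listed in Borda order, then*
$$\tfrac12\sum_{a,b\in A}\omega_\alpha(a)(1-\omega_\alpha(b))\operatorname{sgn}(b-a)\ge\alpha(1-\alpha)\operatorname{inv}(A).$$

### 5.1. Bands

Apply Lemma 3 with $\alpha=1/2$ to all options, taken singly in Borda order. Call the runs *bands*, and let $\tau_I$ be the threshold of band $I$. By (a) and (b), every weight is $0$, $1/2$, or $1$. Let $L_I$ and $R_I$ contain the options of $I$ with weights $1$ and $0$, respectively. Let $L$ and $R$ be their unions over all bands. We use only two properties.

- **(B1)** The thresholds increase strictly along the Borda order. We have $|L_I|=|R_I|=:h_I$, and $l\le\tau_I\le r$ for $l\in L_I$ and $r\in R_I$. Band $I$ has at most one further option, its *pivot*, which equals $\tau_I$.
- **(B2)** Every initial segment has at least as many options in $R$ as in $L$.

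In particular,
$$l<r\qquad\text{whenever } l\in L_I,\ r\in R_J,\ I\le J.\tag{4}$$

Consider the inversions between different bands. Let $N_{LL}$, $N_{RR}$, and $N_{LR}$ count those with both options in $L$, both in $R$, and one in each. By (4), those counted by $N_{LR}$ are the pairs $l<r$ with $l\in L_J$, $r\in R_I$, and $I<J$.

Reversing all rankings and replacing each label $a$ by $m+1-a$ preserves $\mathbf e$ and all costs. It also preserves (B1) and (B2), with $L$ and $R$ exchanged. We may therefore assume that
$$N_{LL}\ge N_{RR}.\tag{5}$$

### 5.2. Groups

Apply Lemma 3 with $\alpha=1/2$ to the nonempty sets $L_I$, in band order. Call the runs *groups*. For a group $S$, let $L_S$ and $R_S$ be the unions of its sets $L_I$ and $R_I$.

The superscripts "in" and "out" split each of the three counts according to whether the two bands lie in the same group. Let $Z=\sum h_Ih_J$, summed over pairs of bands $I<J$ in the same group.

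**Lemma 4 (Grouping Bounds).** *$Z\le2N_{LR}^{\rm in}$ and $N_{RR}^{\rm out}\le4(N_{LR}-N_{LL})$.*

### 5.3. Threads

For each group $S$, apply Lemma 3 at every level $\alpha$ to the options of $L_S$, taken singly in Borda order. Do the same for $R_S$. Denote the thresholds by $t^L_\alpha$ and $t^R_\alpha$. For $1\le i\le|L_S|$, define the *thread*
$$\theta_i(s)=\begin{cases}t^L_{1+s}(i),&-1<s<0,\\ t^R_s(i),&0<s<1,\end{cases}$$
using the right limit at $s=0$. Renumber the threads $1,\dots,H$, group by group, keeping their order within each group. The certificate is
$$c_a=\sum_{i=1}^H\int_{-1}^1\psi(s)\,\mathbb 1[\theta_i(s)=a]\,ds.$$
Thus $c_a=0$ when $a$ is a pivot.

**Lemma 5 (Properties of the Threads).**

(a) *$\theta_i(s)$ is nondecreasing in $s$, and it is nondecreasing in $i$ within a group.*

(b) *$\sum_i\int\mathbb 1[\theta_i(s)=a]\,ds=1$ for each $a\in L\cup R$.*

(c) *If $B$ is an initial segment of $L_S$ and $f$ is bounded and nondecreasing, then*
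$$\sum_i\int f(s)\,\mathbb 1[\theta_i(s)\in B]\,ds\ge|B|\int_{-1}^0f.$$
*The inequality is reversed for final segments. The same statements hold for $R_S$, with $\int_0^1f$.*

(d) *The vector $\mathbf c$ is admissible.*

### 5.4. Error Bounds

Sorting the threads at each $s$ produces a grid for Proposition 2. The grid inequality omits some pairs of options, and we must bound their contribution.

Let $N_0$ count the pairs $(l,r)\in L_I\times R_I$, over all bands $I$, that are not inversions. For $u,v\in(0,1)$, let $O(u,v)$ count the pairs of threads $i<j$ in different groups with $\theta_j(-u)<\theta_i(v)$. Define
$$E=\bar\nu\,(N_0+Z)+\int_0^1\!\!\int_0^1(\nu(u)+\nu(v))\,O(u,v)\,du\,dv.$$

**Proposition 3 (Error of the Certificate).** $\sum_{a<b}(\kappa+2\iota_{ab}-c_b+c_a)w_{ab}\ge-E$.

**Proposition 4 (Value of the Certificate).** $\sum_a a\,c_a\ge N+E$.

Together with Lemma 1, these propositions show that (2) is nonnegative.

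## 6. Conclusion and Future Work

The squared-Euclidean centroid of a set of rankings approximates Kemeny's objective within the factor $\rho=4.5665\ldots$, and no smaller factor is valid.

Our extremal instances use many voters, so the exact ratio for a fixed number of voters remains open. It would also be useful to know how much the ratio falls when the Borda ranking is refined by local search.

## Appendix. Technical Lemmas and Proofs

### A.1. Proof of Lemma 1

The entries of $\bar{\mathbf x}$ are nondecreasing in Borda order. Summation by parts therefore gives $\sum_ac_a\bar x_a\le0$. By (1),
$$\sum_{a<b}(c_b-c_a)w_{ab}=\sum_ac_a(a-\bar x_a)\ge\sum_a a\,c_a.\qquad\square$$

### A.2. Proof of Lemma 2

Substitute $y=\eta(t)\in[-z,z]$, so that $dt=\cosh y\,dy/\sinh z$, and write $x=\eta(s)$. We repeatedly use $z\sinh z=\cosh z$.

(a) Integration by parts gives
$$\int_{-z}^z|y-x|\cosh y\,dy=2\cosh x+2z\sinh z-2\cosh z=2\cosh x,$$
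$$\int_0^zy^2\cosh y\,dy=(z^2+2)\sinh z-2z\cosh z=(2-z^2)\sinh z.$$
Both claims follow, since $\eta'(s)=\sinh z/\cosh x$.

(b) The term containing $\kappa$ integrates to $-2\kappa x$. Put $F(r)=r\cosh r-\sinh r$. The subtracted term integrates to
$$\frac{\kappa}{z\sinh z\cosh x}\int_{-z}^z|y-x|\sinh(y-x)\,dy=\frac{\kappa\,(F(z-x)-F(z+x))}{\cosh z\cosh x}.$$
The addition formulas give $F(z+x)-F(z-x)=2x\cosh z\cosh x$. Hence this term also equals $-2\kappa x$.

(c) This follows from $\psi(1)=\kappa/z^2$ and $z>1$.

(d) We have
$$\int_0^1u\psi(u)\,du=\frac{\kappa\,(\sinh z\cosh z-z)}{2z\sinh^2z}=\frac\kappa2\Bigl(1-\frac1{\sinh^2z}\Bigr)=1,$$
because $\sinh^{-2}z=z^2-1$. Thus $\lambda=\int_0^1(2u-1)\psi(u)\,du=2-\bar\psi$. Also,
$$\bar\psi=\kappa\,(1-1/\cosh z)=1.5962\ldots.$$

To bound $\bar\nu$, let $\Delta=2/z^2$. For $x\in[0,\Delta]$, let $G(x)$ be the measure of $\{u\in[0,1]:\psi(1)-\psi(u)\le x\}$. The function
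$$\psi(u)=\frac{\kappa}{z}\cdot\frac{u}{\sqrt{u^2+z^2-1}}$$
is increasing and concave on $[0,1]$, so $G$ is increasing and concave. By (c),
$$\bar\nu=\int_0^\Delta G(x)G(\Delta-x)\,dx=2\int_0^{\Delta/2}G(x)G(\Delta-x)\,dx\le\Delta\,G(\Delta/4)\,G(3\Delta/4).$$
The last step uses Chebyshev's inequality for oppositely monotone functions and then Jensen's inequality. Direct evaluation gives
$$\psi(0.68)<2.13<\psi(1)-\Delta/4,\qquad \psi(0.36)<1.43<\psi(1)-3\Delta/4.$$
Therefore $\bar\nu\le1.39\cdot0.32\cdot0.64<0.29$. $\square$

### A.3. Proof of Proposition 1

Note that
$$d_i-d_{i+1}=\int_{\eta_i}^{\eta_{i+1}}\sum_j|\eta_j-y|\,dy>0.\tag{6}$$
Fix $0<\delta'<\delta$. Let $\Lambda\to\infty$ with $k$ fixed, and take
$$\ell_i=\lfloor\Lambda\eta_i\rfloor,\qquad T=\lfloor\Lambda^{3/2}\rfloor,\qquad n=\lfloor\delta'\Lambda^2\rfloor.$$
There are $T+O(\Lambda)$ values of $\sigma$, which is fewer than $n$ for large $\Lambda$.

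Suppose that $(t,i)$ precedes $(t',j)$ in $\mathbf e$. Voter $\sigma$ reverses this pair exactly when $\sigma+\ell_i\le t\le t'<\sigma+\ell_j$. The number of such voters is $(\ell_j-\ell_i-(t'-t))^+$. In particular, every $w_{ab}$ is $O(1/\Lambda)$.

For $i<j$, summing over $t'-t\ge0$ gives
$$q_{ij}=\binom{\ell_j-\ell_i+1}{2}=\tfrac12\Lambda^2(\eta_j-\eta_i)^2+O(\Lambda).$$
Consequently,
$$\operatorname{cost}(\mathbf e)\le\frac Tn\sum_{i<j}q_{ij}=(1+o(1))\frac{T}{2\delta'}\sum_{i<j}(\eta_j-\eta_i)^2.$$

Consider a block at distance at least $\ell_k-\ell_1$ from both ends. By (1), the average rank of its $i$th option exceeds its rank in $\mathbf e$ by
$$\frac1n\Bigl(\sum_{j>i}q_{ij}-\sum_{j<i}q_{ji}\Bigr)=\frac{d_i}{\delta'}+o(1).$$
Since $d_i-d_{i+1}>\delta'$, the average ranks strictly decrease along the block. Every Borda ranking therefore has $N\ge(1-o(1))T\binom k2$.

Each inversion adds $1-2w_{ab}=1-o(1)$ to $\operatorname{cost}(\mathbf e)$. The minimum cost is at most $\operatorname{cost}(\mathbf e)$, so taking $\delta'$ close to $\delta$ proves (3).

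Now let $\eta_i=\eta(-1+2i/k)$. By Lemma 2(a),
$$\sum_j|\eta_j-\eta(s)|=k/\eta'(s)+O(1)$$
uniformly in $s$. Substituting $y=\eta(s)$ in (6) gives $\delta=2+O(1/k)$. Also, $k^{-2}\sum_{i<j}(\eta_j-\eta_i)^2\to2-z^2$. Hence the fraction in (3) tends to $\kappa$. $\square$

### A.4. Proof of Proposition 2

For $s<t$, let $q(s,t)$ be the inner double integral. Define
$$f(s,t)=\frac{q(s,t)}{\eta(t)-\eta(s)},\qquad \phi(s,t)=(\eta(t)-\eta(s))(\kappa-\psi(t)+\psi(s)),$$
and extend both functions antisymmetrically. We must show that $\iint f\phi\ge0$.

Fix $s_1<s_2<s_3$. Write $\eta_{ij}=\eta(s_j)-\eta(s_i)$ and $\psi_{ij}=\psi(s_j)-\psi(s_i)$. Write $q_{ij},f_{ij},\phi_{ij}$ for the values at $(s_i,s_j)$, and let $r=\eta_{12}/\eta_{13}$.

For $p_1<p_3$, set $p_2=(1-r)p_1+rp_3$. The three options $\theta(p_i,s_i)$ are nondecreasing in $i$, so the triangle inequality in (1) applies to them. Integrate it over $p_1<p_3$. Changing variables from $p_3$ to $p_2$ in the first term, and from $p_1$ to $p_2$ in the second, gives
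$$q_{13}\le\frac{q_{12}}r+\frac{q_{23}}{1-r}.$$
Equivalently, $f_{12}+f_{23}+f_{31}\ge0$. Direct expansion also gives
$$\phi_{12}+\phi_{23}+\phi_{31}=\psi_{12}\eta_{23}+\psi_{23}\eta_{12}\ge0.$$

The product of these two cyclic sums is symmetric in $s_1,s_2,s_3$, so it is nonnegative on $(-1,1)^3$. The cyclic sum of $\phi$ is $O(|s_1-s_2|)$, so its product with $f_{12}$ is bounded. By symmetry and Lemma 2(b),
$$0\le3\iiint f_{12}\,(\phi_{12}+\phi_{23}+\phi_{31})=6\iint f\phi.\qquad\square$$

### A.5. Proof of Lemma 3

For an integer $x$ and $0\le r\le k$, define
$$G_x(r)=|\{a\in A_{\le r}:a\le x\}|-\alpha|A_{\le r}|.$$
Let $M_x$ be its maximum and $r_x$ its largest maximizer. Then $r_x=0$ for small $x$ and $r_x=k$ for large $x$.

If $x\notin A$, then $G_x=G_{x-1}$. If $x\in A_j$, then $G_x(r)=G_{x-1}(r)+\mathbb 1[r\ge j]$. In that case, either $r_x=r_{x-1}$ or $r_{x-1}<j\le r_x$. Define
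$$t_\alpha(i)=x\quad\text{for } r_{x-1}<i\le r_x,\qquad \omega_\alpha(x)=1-(M_x-M_{x-1})\quad\text{for }x\in A.$$

(a) The last assertion was just shown. Let $x\in A_j$. If $x<t_\alpha(j)$, then $r_x<j$ and $M_x=M_{x-1}$. If $x>t_\alpha(j)$, then $r_{x-1}\ge j$ and $M_x=M_{x-1}+1$.

(b) Let $U$ be the union of the sets in the run with threshold $x\in A_j$. Then
$$M_x-M_{x-1}=|\{a\in U:a\le x\}|-\alpha|U|,$$
which gives $\omega_\alpha(U)=\alpha|U|$.

Now cut the run after index $r$. If $r<j$, its first part $B$ satisfies
$$\omega_\alpha(B)-\alpha|B|=G_{x-1}(r)-G_{x-1}(r_{x-1})\le0.$$
If $r\ge j$, its second part $B'$ satisfies
$$\omega_\alpha(B')-\alpha|B'|=G_x(r_x)-G_x(r)\ge0.$$
Either inequality gives the claim.

(c) As a function of $\alpha$, the maximum $M_x$ is convex and piecewise linear, with subgradient $-|A_{\le r_x}|$. Hence $r_x$ is nonincreasing in $\alpha$, and the thresholds are nondecreasing. Almost everywhere,
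$$\frac{d}{d\alpha}\omega_\alpha(x)=|A_{\le r_x}|-|A_{\le r_{x-1}}|=\sum_i|A_i|\,\mathbb 1[t_\alpha(i)=x].$$
Finally, $M_x=|\{a\in A:a\le x\}|$ at $\alpha=0$, and $M_x=0$ at $\alpha=1$. Thus $\omega_\alpha(x)$ increases from $0$ to $1$.

(d) If $x\ge\max A_{\le i}$, then $G_x$ increases on $\{0,\dots,i\}$, so $r_x\ge i$. If $x<\min A_{\ge i}$, then $G_x$ strictly decreases on $\{i-1,\dots,k\}$, so $r_x<i$.

(e) Write $\omega=\omega_\alpha$, and identify each run with its set of options. Consider a run $U$ whose threshold has weight $\xi$. By (a) and (b), the pairs inside $U$ contribute
$$\tfrac12\bigl(\alpha(1-\alpha)|U|^2-\xi(1-\xi)\bigr).$$
We have $\xi\le\alpha|U|$ and $1-\xi\le(1-\alpha)|U|$. Since $pq/(p+q)$ is nondecreasing in both variables, $\xi(1-\xi)\le\alpha(1-\alpha)|U|$. The contribution is therefore at least $\alpha(1-\alpha)\binom{|U|}2$.

Now let $V$ be a later run. Below, $\sum'$ ranges over the inversions between the two runs, that is, over $a\in V$ and $b\in U$ with $a<b$. Put
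$$o=\sum\nolimits'\omega(a)(1-\omega(b)),\qquad C=\tfrac12\alpha(1-\alpha)|U||V|.$$
In the sum in (e), the terms with $a\in U$ and $b\in V$ total $C$. Those with $a\in V$ and $b\in U$ total $o-C$. The two runs thus contribute $o$.

If $a<b$ and $\omega(b)>0$ for some $b\in U$, then $a$ is below the threshold of $U$. It is then below the entire support of $1-\omega$ on $U$. This observation and its mirror image give
$$\sum\nolimits'\omega(a)\omega(b)\le\frac{\alpha}{1-\alpha}\,o,\qquad \sum\nolimits'(1-\omega(a))(1-\omega(b))\le\frac{1-\alpha}{\alpha}\,o.$$
Also, $\sum'(1-\omega(a))\omega(b)=0$, because the thresholds increase. Adding the four sums bounds the number of inversions between the runs by
$$\Bigl(1+\frac\alpha{1-\alpha}+\frac{1-\alpha}\alpha\Bigr)o\le\frac{o}{\alpha(1-\alpha)}.\qquad\square$$

### A.6. Proof of Lemma 4

Let $\omega$ and $\sigma_S$ be the weights and thresholds that define the groups. Cut a group between two bands. By Lemma 3(b), the $L$-options in the first part have average weight at most $1/2$. Those in the second part have average weight at least $1/2$. Over the whole group, the average is $1/2$.

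*First inequality.* The first band of $S$ has an $L$-option of weight less than one, and this option is at least $\sigma_S$. By (4), every option of $R_S$ exceeds $\sigma_S$. It therefore exceeds every option of $L_S$ with positive weight. The contribution of $S$ to $N_{LR}^{\rm in}$ is thus at least
$$\sum_Ih_I\sum_{J>I}\omega(L_J)\ge\tfrac12\sum_{I<J}h_Ih_J,$$
where the sums range over the bands of $S$.

*Second inequality.* Fix groups $S<S'$. For $a\in L_{S'}$, let $r(a)$ and $\ell(a)$ count the options greater than $a$ in $R_S$ and $L_S$, respectively.

Suppose that $\ell(a)>0$. Let $I$ be the first band of $S$ with an $L$-option greater than $a$, and put $h=\sum_{J\in S,\,J\ge I}h_J$. By (4), $\ell(a)\le h\le r(a)$.

If also $\omega(a)<1$, then $a\ge\sigma_{S'}>\sigma_S$. All options counted by $\ell(a)$ then have weight zero, so $\ell(a)\le h/2$. In every case,
$$r(a)-\ell(a)\ge\tfrac12(1-\omega(a))\,r(a).\tag{7}$$

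Next, let $b\in R_S$ exceed exactly $d>0$ options of $R_{S'}$. Let $J$ be the last band that contains one of them. By (4), $b$ exceeds every $L$-option in the bands of $S'$ up to $J$. There are at least $d$ such options, and their average weight is at most $1/2$. Hence
$$\sum_{a\in L_{S'},\,a<b}(1-\omega(a))\ge d/2.$$

Sum this over $b$, apply (7), and sum over all pairs of groups. The result is
$$N_{LR}^{\rm out}-N_{LL}^{\rm out}\ge N_{RR}^{\rm out}/4.$$
Finally, $N_{LR}^{\rm in}\ge N_{LL}^{\rm in}$, because an option below some member of $L_I$ is below all $h_I$ members of $R_I$. $\square$

### A.7. Proof of Lemma 5

(a) Only monotonicity across $s=0$ needs proof. The $i$th options of $L_S$ and $R_S$ lie in the same band $I$. By Lemma 3(d) and (B1), $t^L_\alpha(i)\le\tau_I\le t^R_{\alpha'}(i)$ for all $\alpha,\alpha'$.

(b) This is Lemma 3(c).

(c) By Lemma 3(b) and (c), the measure $\sum_i\mathbb 1[t^L_\alpha(i)\in B]\,d\alpha$ has total mass $|B|$. It gives mass at most $\alpha|B|$ to $(0,\alpha)$. It therefore stochastically dominates the uniform measure of the same mass, which is the claim. Taking complements handles final segments, and the proof for $R_S$ is identical.

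(d) The entries of $\mathbf c$ sum to zero because $\psi$ is odd. For an initial segment $B$ of $[m]$, part (c) and (B2) give
$$\sum_{a\in B}c_a\ge\bar\psi\,(|B\cap R|-|B\cap L|)\ge0.\qquad\square$$

### A.8. Proof of Proposition 3

Since $|c_a|\le\psi(1)<\kappa$, every pair containing a pivot contributes a nonnegative term. We discard these pairs.

*Step 1: Applying the grid inequality.* Let $\pi_s(i)$ be the rank of $\theta_i(s)$ among $\theta_1(s),\dots,\theta_H(s)$, with ties broken by index. Let $\theta(p,s)$ be the $\lceil p\rceil$th smallest of these values. By Lemma 5(a), $\theta$ is nondecreasing in both variables.

By Lemma 5(b), each $a\in L\cup R$ occupies a region of area one, and $c_a$ is the integral of $\psi(s)$ over that region. The remaining sum therefore equals the integral of
$$(\kappa+2\iota_{ab}-\psi(t)+\psi(s))\,w_{ab},\qquad a=\theta(p,s),\quad b=\theta(p',t),$$
over all $(p,s,p',t)$ with $a<b$. The part with $p<p'$ and $s<t$ is nonnegative by Proposition 2.

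By Lemma 2(c), the integrand can be negative elsewhere only if $p\ge p'$, $s=-u<0<v=t$, and $\iota_{ab}=0$. It is then at least $-g(u,v)$.

Let $\mathcal B(u,v)$ be the set of pairs $(i,j)$ such that $\pi_{-u}(i)\ge\pi_v(j)$ and $\theta_i(-u)$ precedes $\theta_j(v)$ in Borda order. It suffices to prove that
$$\iint g(u,v)\,|\mathcal B(u,v)|\,du\,dv\le E.$$

*Step 2: Threads in the same group $S$.* We drop the condition on $\pi$. For fixed $j$ and $v$, the options of $L_S$ that precede $\theta_j(v)$ in Borda order form an initial segment $B$. Lemma 5(c), applied to $f(s)=-g(-s,v)$, gives
$$\sum_i\int_0^1g(u,v)\,\mathbb 1[\theta_i(-u)\in B]\,du\le\nu(v)|B|.$$

For fixed $a\in L_S$, the options of $R_S$ that follow $a$ form a final segment. A second application of Lemma 5(c), now with $f=\nu$, bounds the contribution of $S$ by
$$\bar\nu\,|\{(a,b)\in L_S\times R_S:\beta_a<\beta_b\}|.$$
Summing over the groups gives $\bar\nu(N_0+Z)$.

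*Step 3: Threads in different groups.* Such a pair in $\mathcal B(u,v)$ has $i<j$. There are two cases.

- If $j\le\pi_{-u}(i)$, there are at most $(\pi_{-u}(i)-i)^+$ choices of $j$ for each $i$.
- Otherwise, $\pi_v(j)\le\pi_{-u}(i)<j$. There are then at most $(j-\pi_v(j))^+$ choices of $i$ for each $j$.

Let $D(s)$ count the pairs $i<j$ with $\pi_s(j)<\pi_s(i)$, or equivalently with $\theta_j(s)<\theta_i(s)$. Both $\sum_i(\pi_s(i)-i)^+$ and $\sum_j(j-\pi_s(j))^+$ are at most $D(s)$. The two cases therefore give at most $D(-u)+D(v)$ pairs.

By Lemma 5(a), the two threads of any pair counted by $D$ lie in different groups. Monotonicity in $s$ then gives $D(-u)\le O(u,v)$ and $D(v)\le O(u,v)$ for all $u,v$. The contribution of this step is at most
$$\int_0^1\nu(u)D(-u)\,du+\int_0^1\nu(v)D(v)\,dv\le\iint(\nu(u)+\nu(v))\,O(u,v)\,du\,dv.\qquad\square$$

### A.9. Proof of Proposition 4

Since the entries of $\mathbf c$ sum to zero,
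$$\sum_a a\,c_a=\tfrac12\sum_{a<b}(c_b-c_a).$$
By Lemma 5(b), the pairs without a pivot contribute
$$\tfrac12\sum_{i,j}\iint_{s<t}(\psi(t)-\psi(s))\operatorname{sgn}(\theta_j(t)-\theta_i(s))\,ds\,dt.\tag{8}$$

*Step 1: Same group, same sign.* Consider the terms of (8) with $i,j$ in group $S$ and $s<t<0$. Write
$$\psi(t)-\psi(s)=\int_0^1\psi'(\alpha-1)\,\mathbb 1[s<\alpha-1<t]\,d\alpha.$$
By Lemma 3(c) and (e), these terms total at least
$$\operatorname{inv}(L_S)\int_0^1\alpha(1-\alpha)\psi'(\alpha-1)\,d\alpha=\lambda\operatorname{inv}(L_S).$$
Similarly, the terms with $0<s<t$ total at least $\lambda\operatorname{inv}(R_S)$. Over all groups, we obtain at least
$$\lambda\sum_I(\operatorname{inv}(L_I)+\operatorname{inv}(R_I))+\lambda N_{RR}^{\rm in}.$$

*Step 2: Same group, opposite signs.* The function $\operatorname{sgn}(\theta_j(v)-\theta_i(-u))$ is nondecreasing in $u$ and in $v$. By Chebyshev's inequality, these terms total at least
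$$\bar\psi\sum_S\sum_{l\in L_S,\,r\in R_S}\operatorname{sgn}(r-l)=\bar\psi\sum_Ih_I^2+2\bar\psi N_{LR}^{\rm in},$$
where the equality follows from (4).

*Step 3: Different groups.* Let $i<j$ lie in different groups. For $s<t$, monotonicity gives
$$\operatorname{sgn}(\theta_j(t)-\theta_i(s))+\operatorname{sgn}(\theta_i(t)-\theta_j(s))\ge0.$$
For $s=-u<0<v=t$, the left side equals $2\cdot\mathbb 1[\theta_j(-u)<\theta_i(v)]$, by (4). These terms therefore total at least $\iint(\psi(u)+\psi(v))O(u,v)$.

The function $O$ is nondecreasing in each variable, and $\iint O=N_{LR}^{\rm out}$. The function
$$\psi(u)-\nu(u)=\int_0^1\min\{\psi(u),\,\kappa-\psi(v)\}\,dv$$
is also nondecreasing. After we subtract the integral in the definition of $E$, Chebyshev's inequality leaves at least $2(\bar\psi-\bar\nu)N_{LR}^{\rm out}$.

*Step 4: Pivots.* Let $b$ be the pivot of band $I$, and let $d_b$ count its inversions with other bands. The pairs containing $b$ contribute
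$$-\sum_{a<b}c_a=\sum_i\int_0^1\psi(u)\bigl(\mathbb 1[\theta_i(-u)<b]-\mathbb 1[\theta_i(u)<b]\bigr)\,du.$$
The difference of indicators is nondecreasing in $u$. By Chebyshev's inequality and (B1), the contribution is at least
$$\bar\psi\bigl(|\{l\in L:l<b\}|-|\{r\in R:r<b\}|\bigr)=\bar\psi\,(h_I+d_b).$$
A pair of pivots contributes zero and is never an inversion.

*Step 5: Summation.* We have
$$N=\sum_I\operatorname{inv}(I)+N_{LR}+N_{LL}+N_{RR}+\sum_{\text{pivots }b}d_b.$$
Let $\chi_I\in\{0,1\}$ indicate whether $I$ has a pivot, and let $N_0(I)$ be the share of $I$ in $N_0$. Since $\bar\psi>1$, Steps 1–4 give
$$\sum_a a\,c_a-E-N\ \ge\ \sum_IW_I+W,$$
where
$$W_I=\bar\psi h_I^2+\lambda(\operatorname{inv}(L_I)+\operatorname{inv}(R_I))+\bar\psi\chi_Ih_I-\bar\nu N_0(I)-\operatorname{inv}(I),$$
$$W=2\bar\psi N_{LR}^{\rm in}-\bar\nu Z+2(\bar\psi-\bar\nu)N_{LR}^{\rm out}+\lambda N_{RR}^{\rm in}-N_{LR}-N_{LL}-N_{RR}.$$

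To bound $W_I$, use
$$\operatorname{inv}(I)\le\operatorname{inv}(L_I)+\operatorname{inv}(R_I)+h_I^2-N_0(I)+2\chi_Ih_I$$
and $\operatorname{inv}(L_I)+\operatorname{inv}(R_I)\le h_I(h_I-1)$. Since $1-\lambda=\bar\psi-1$ and $\bar\nu<1$,
$$W_I\ge(\bar\psi-1)h_I-(2-\bar\psi)h_I=(2\bar\psi-3)h_I\ge0.$$

To bound $W$, note that Lemma 2(d) gives $2(\bar\psi-\bar\nu)-1\ge8/5$ and $\lambda\ge2/5$. By Lemma 4 and (5),
$$\begin{aligned}
W&\ge\tfrac85N_{LR}-N_{LL}-N_{RR}+\tfrac25N_{RR}^{\rm in}\\
&\ge\tfrac85N_{LR}-N_{LL}-N_{RR}+\tfrac25\bigl(N_{RR}-4(N_{LR}-N_{LL})\bigr)\\
&=\tfrac35(N_{LL}-N_{RR})\ \ge\ 0.\qquad\square
\end{aligned}$$

### A.10. Proof of Theorem 1

Label the options so that $\mathbf e$ has minimum cost, and construct $\mathbf c$ as in Section 5. It is admissible by Lemma 5(d). By (2), Lemma 1, and Propositions 3 and 4,
$$\begin{aligned}
\rho\operatorname{cost}(\mathbf e)-\operatorname{cost}(\boldsymbol\beta)
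&=\sum_{a<b}(\kappa+2\iota_{ab}-c_b+c_a)w_{ab}+\sum_{a<b}(c_b-c_a)w_{ab}-N\\
&\ge-E+\sum_a a\,c_a-N\ \ge\ 0.
\end{aligned}$$
Proposition 1 gives the matching lower bound. $\square$
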